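# LOCAL BREGMAN FUNCTIONS AND JORDAN ALGEBRAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bregman distance is *local* if the distance from a point $x$ to the mixture $tx+(1-t)y$ is the same for all points $y$ orthogonal to $x$. Harremoës conjectured that a convex body which has a local Bregman distance and a transitive symmetry group is the state space of a Euclidean Jordan algebra. We prove this for distances generated by continuous strictly convex functions and groups transitive on the extreme points. The proof rests on a classification which needs neither symmetry nor differentiability. A convex body in $\mathbb R^n$ carries a continuous strictly convex function that vanishes at the extreme points, and for which the above distance depends only on $t$, exactly when it is a join of Jordan state spaces and strictly convex, centrally symmetric bodies. Unless the body is strictly convex, the function is a multiple of the negative spectral entropy.

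*Key words and phrases.* Bregman function, generalized Bregman distance, locality, entropy, Euclidean Jordan algebra, spectral decomposition.

## 1. Introduction

Bregman functions originate in [4] and were given their name and axioms by Censor and Lent [6]. Butnariu, Byrne and Censor [5, Definition 1.2] recorded a shorter, equivalent list of axioms. We consider only bounded zones, for which their level set condition (iv) holds automatically. Throughout, $S\subset\mathbb R^n$, $n\ge1$, is nonempty, bounded, open and convex, and $K:=\operatorname{cl}S$.

**Definition 1.1** A function $g:K\to\mathbb R$ is a *Bregman function* with zone $S$ if

(i) it is continuous;

(ii) it is strictly convex;

(iii) it is differentiable on $S$;

(v) $D_g(y,y^k)\to0$ whenever $y^k\in S$ and $y^k\to y$.

Here

$$D_g(x,z):=g(x)-g(z)-g^\circ(z,x-z),\qquad x,z\in K, \tag{1.1}$$

where $g^\circ$ is the one-sided directional derivative. This is Kiwiel's generalized Bregman distance, written $D_g^\#$ in [5] and called a *regret function* by Harremoës [10]. It makes sense under (i) and (ii) alone.

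These axioms leave the choice of $g$ almost free. A property which singles out the negative entropy on a simplex is that $D_g(x,tx+(1-t)y)=-\ln t$ whenever $x$ and $y$ have disjoint supports. Our aim is to find the zones on which a property of this kind is possible. The notions of orthogonality and locality below are due to Harremoës [8, 9].

**Definition 1.2** Points $x,y\in K$ are *orthogonal* if there are a face $F$ of $K$ containing both and an affine function $e:F\to[0,1]$ with $e(x)=1$ and $e(y)=0$. A function $g$ satisfying (i) and (ii) is

- *local* if, for orthogonal $x,y$ and $0<t<1$, the number $D_g(x,tx+(1-t)y)$ does not depend on $y$;
- *uniformly local* if this number depends only on $t$;
- *normalized* if $g$ vanishes at the extreme points of $K$.

A *Jordan state space* is a set affinely isomorphic to the set of squares of trace one in a Euclidean Jordan algebra (see [7]). Points, simplices, ellipsoids and the sets of real or complex density matrices are examples. A convex body is *strictly convex* if all its relative boundary points are extreme. It is *balanced* if it is also centrally symmetric and is not a point. We call $K$ the *join* of $K_1,\dots,K_p$, $p\ge 1$, if $K=\operatorname{conv}\bigcup_jK_j$ and the linear spans of the sets $K_j\times\{1\}$ form a direct sum.

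**Theorem 1.3** *The following statements are equivalent:*

(a) *Some continuous strictly convex function on $K$ is normalized and uniformly local;*

(b) *$K$ is a union of simplices which have the same dimension and the same barycenter, whose vertices are extreme points of $K$, and whose facets lie in $\operatorname{bd}K$;*

(c) *$K$ is a join of Jordan state spaces and balanced bodies.*

*If $K$ is not strictly convex, then the functions in (a) are exactly the positive multiples of $\sum_i\lambda_i\ln\lambda_i$, where the $\lambda_i$ are the barycentric coordinates in the simplices of (b).*

Suppose that (a) holds and that $K$ is neither strictly convex nor a join of two smaller sets. By the classification of simple Euclidean Jordan algebras [7, Chapter V], $K$ is then the set of real, complex or quaternionic density matrices of some order $r\ge3$, or of octonionic ones of order 3. Moreover, $-g$ is a positive multiple of the von Neumann entropy.

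**Theorem 1.4** *Suppose that some continuous strictly convex function on $K$ is local, and that the affine bijections of $K$ act transitively on its extreme points. Then $K$ is a Jordan state space.*

This proves Conjecture 15 of [8], with transitivity understood on the extreme points and with (i) and (ii) as standing assumptions. Some nondegeneracy is implicit in the conjecture, since the regret function of an affine function is zero. The displayed Definition 9 of [8] interchanges the two arguments of $D_g$. We use the order which appears in the proofs there and in [9, 11].

On simplices, a closely related characterization of the entropy is due to Jiao, Courtade, No, Venkat and Weissman [12]. Harremoës [9, 11] characterized it by locality on state spaces already known to come from $C^*$-algebras or Jordan algebras. He studied bodies of rank two in [10] and pointed out in [11] that representation theorems were lacking in higher rank. Barnum and Hilgert [2], following Barnum, Müller and Ududec [3], derived the Jordan structure from spectral decompositions together with transitivity on the perfectly distinguishable tuples of extreme points of each length. Alfsen and Shultz [1] derived it from a spectral theory together with the assumption that any two extreme points generate a Euclidean ball. Statement (b) involves no group, no inner product and no smoothness. The main work is to show that it forces the ball property everywhere except on summands of a join.

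In Section 2 we prove that (b) and (c) are equivalent. In Section 3 we complete the proof of Theorem 1.3 and determine the effect of axiom (v) and of joint convexity. Theorem 1.4 is proved in Section 4. We do not know whether the theorems remain true when only the face $F=K$ is admitted in Definition 1.2.

## 2. Framed bodies

**2.1** Identify $K$ with $K\times\{1\}$ in $V:=\mathbb R^{n+1}$. Let $u$ be the last coordinate and $C:=\mathbb R_+K$, and write $x\le y$ for $y-x\in C$. The span of a face $F$ is denoted by $V_F$. The face *generated* by $x\in C\setminus\{0\}$ is the smallest face of $K$ containing $x/u(x)$. In this section $K$ may be a point.

Given $I\in C$ with $r:=u(I)$ a positive integer, a *frame* is an $r$-tuple of extreme points with sum $I$. We say that $K$ is *framed*, with *unit* $I$ and *rank* $r$, if

(F1) every point of $K$ is a convex combination of a frame;

(F2) $I-a\notin\operatorname{int}C$ for every extreme point $a$.

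Let $K$ be framed. By (F1), $x\le I$ for all $x\in K$. Hence $I\in\operatorname{int}C$, and by adding a multiple of $I$ we see that every $x\in V$ has a *decomposition* $x=\sum_i\lambda_ia_i$ in some frame. Put

$$\mathcal E:=\{e\in V^*\mid e\ge0\text{ on }C,\ e(I)=1\},\qquad \mathcal E(a):=\{e\in\mathcal E\mid e(a)=1\}.$$

The set $\mathcal E$ is compact and its members map $K$ into $[0,1]$. By (F2), $\mathcal E(a)\neq\emptyset$ for every extreme $a$. In a frame, each $e\in\mathcal E(a_i)$ satisfies $e(a_j)=\delta_{ij}$. Therefore, for any decomposition of $x$,

$$\max_i\lambda_i=\max_{e\in\mathcal E}e(x)=:\lambda_{\max}(x),\qquad \min_i\lambda_i=\min_{e\in\mathcal E}e(x)=:\lambda_{\min}(x). \tag{2.1}$$

Thus $C=\{\lambda_{\min}\ge0\}$, and the extreme points of $K$ form the compact set $K\cap\{\lambda_{\max}=1\}$. It also follows that, for $n\ge1$, being framed is the same as statement (b).

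Each $e\in\mathcal E$ takes the value 1 at no more than one point of $K$. Otherwise it would take this value at a non-extreme point, hence at two members of a frame, contrary to $e(I)=1$.

The unit is unique. Indeed, if $I'$ is another unit, then $e(I')\ge e(a)=1$ for all extreme $a$ and all $e\in\mathcal E(a)$. Decomposing $I'$ gives $I'\ge I$, and symmetry gives $I'=I$.

The framed bodies of rank 2 are exactly the balanced ones.

**Theorem 2.1** *A convex body is framed if and only if it is a join of Jordan state spaces and balanced bodies.*

Jordan state spaces are framed by the spectral theorem [7, Theorem III.1.2], and joins of framed bodies are framed by concatenating frames. The converse is based on five lemmas. For the rest of this section $K$ is framed and $r\ge2$.

**2.2** We begin by showing that the faces inherit our assumptions.

**Lemma 2.2** *If $(a_1,\dots,a_r)$ is a frame and $1\le k\le r$, then the face generated by $a_1+\dots+a_k$ is framed, with this sum as its unit. Every face arises in this way.*

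**Proof.** By induction it suffices to treat the face $F$ generated by $I-a_r$. Let $G\supseteq F$ be a maximal proper face. Then $G=K\cap\ker e$ for some $e\in\mathcal E$, and $e(a_r)=1$.

Decompose a point $x$ of the relative interior of $G$ as $\sum_i\lambda_ib_i$. Since $x\notin\operatorname{int}C$, we may assume that $\lambda_r=0$. The proper face generated by $I-b_r$ contains $x$, so it equals $G$. Hence $e(b_r)=1$, which gives $b_r=a_r$ and $G=F$. Thus $x$ is a convex combination of $r-1$ extreme points of $F$ with sum $I-a_r$. By compactness, the same holds for all $x\in F$.

In particular, every extreme point $b$ of $F$ lies in a frame of $K$ together with $a_r$. A member of $\mathcal E(b)$ then vanishes at $I-a_r-b$ but not on all of $F$. This proves (F2) for $F$. For the last assertion, decompose a relative interior point of the given face. ∎

We write $I_F$ for the unit of a face $F$. Every frame of $F$ extends to a frame of $K$, and proper faces have smaller rank. For an extreme point $a$, let $a^\perp$ be the face with unit $I-a$. An extreme point $b$ belongs to $a^\perp$ exactly when $a$ and $b$ lie in a common frame. This relation is symmetric.

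The coefficients of a decomposition of $x$ are unique up to order. Indeed, the $a_i$ with $\lambda_i>\lambda_{\min}(x)$, if there are any, form a frame of the proper face generated by $x-\lambda_{\min}(x)I$, and induction applies. We call these coefficients the *eigenvalues* of $x$.

**2.3** Call an extreme point $a$ *smooth* if $\mathcal E(a)$ is a singleton. If $a$ carries the largest eigenvalue in a decomposition of $x$, then $\mathcal E(a)\subseteq\partial\lambda_{\max}(x)$. Hence $a$ is smooth whenever the convex function $\lambda_{\max}$ is differentiable at $x$, which is the case for a dense set of $x$. Letting such $x$ tend to an extreme point shows that the smooth points are dense among the extreme points.

**Lemma 2.3** *If $\mathcal E(a)=\{e\}$, then there is a linear projection $\pi$ of $V$ onto $U:=V_{a^\perp}$ such that $\pi C\subseteq C$ and $u\circ\pi=u-e$. Moreover, for each $v\in V$ there are numbers $\varepsilon_k\searrow0$, $\alpha_k>0$ and extreme points $b_k$ with*

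$$v-\pi v=\lim_{k\to\infty}\frac{\alpha_kb_k-a}{\varepsilon_k}\in\mathcal T:=\operatorname{cl}(C+\mathbb Ra). \tag{2.2}$$

**Proof.** First, $\mathcal T\cap U\subseteq C$. To see this, decompose $z\in\mathcal T\cap U$ in a frame $(c_j)$ of $a^\perp$. A member of $\mathcal E(c_j)$ vanishes at $a$, so it is nonnegative on $\mathcal T$. Thus all eigenvalues of $z$ are nonnegative.

Given $v$, decompose $a+\varepsilon v=\sum_i\lambda_i(\varepsilon)a_i(\varepsilon)$ with $\lambda_1(\varepsilon)$ largest. Since $\partial\lambda_{\max}(a)=\{e\}$, we have $\lambda_1(\varepsilon)=1+\varepsilon e(v)+o(\varepsilon)$ as $\varepsilon\searrow0$. The other eigenvalues are at least $\varepsilon\lambda_{\min}(v)$ and their sum is $\varepsilon(u-e)(v)+o(\varepsilon)$. Hence each of them is $O(\varepsilon)$, and $a_1(\varepsilon)\to a$. Along a sequence $\varepsilon_k$, the frames converge and $\varepsilon^{-1}\sum_{i>1}\lambda_i(\varepsilon)a_i(\varepsilon)$ tends to a vector $z$. Then $v-z$ is a limit as in (2.2), and

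$$z\in U,\qquad v-z\in\mathcal T,\qquad u(z)=(u-e)(v). \tag{2.3}$$

Suppose that finitely many pairs $(v_j,z_j)$ satisfy (2.3) and that $\sum v_j=0$. Then $-\sum z_j\in\mathcal T\cap U\subseteq C$ and $u(\sum z_j)=0$, so $\sum z_j=0$. It follows that (2.3) determines $z=:\pi v$ uniquely and that $\pi$ is additive. It is also positively homogeneous, hence linear.

For $v\in U$ the vector $z=v$ satisfies (2.3), so $\pi v=v$. For $v\in C$, applying (2.3) to $-v$ gives $\pi v\in v+\mathcal T\subseteq\mathcal T$, so $\pi v\in C$. ∎

**2.4** Part (ii) of the next lemma adapts the proof of Lidskii's eigenvalue inequality by differentiation along a segment.

**Lemma 2.4** (i) *Every $x\in V$ has a decomposition in a frame $(a_i)$ for which there are $e_i\in\mathcal E(a_i)$ with $\sum_ie_i=u$.*

(ii) *If $a\ne b$ are extreme points, then $a+b$ generates a face of rank 2.*

**Proof.** (i) We use induction on the rank, the case of rank 1 being trivial. By compactness it suffices to treat a dense set of $x$. So let $x=\lambda_1a_1+z$, where $\mathcal E(a_1)=\{e_1\}$ and $z\in V_{a_1^\perp}$. Apply the induction hypothesis to $z$ in $a_1^\perp$, and compose the resulting functionals with the projection of Lemma 2.3. Since $\pi I=I-a_1$, the compositions $e_2,\dots,e_r$ belong to $\mathcal E(a_2),\dots,\mathcal E(a_r)$. Their sum is $u\circ\pi=u-e_1$.

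(ii) Passing to the face in question, assume that $a+b\in\operatorname{int}C$, and suppose that $r\ge3$. Put

$$x_s:=sa-(1-s)b,\qquad \psi(s):=u(x_s)-\lambda_{\max}(x_s)-\lambda_{\min}(x_s).$$

The function $\psi$ is Lipschitz and $\psi(0)=\psi(1)=0$. For almost every $s$, both extreme eigenvalues are differentiable in $s$. For such $s$, decompose $x_s$ as in (i), with decreasing eigenvalues. By (2.1), the two derivatives are $e_1(a+b)$ and $e_r(a+b)$. Hence

$$\psi'(s)=\sum_{1<i<r}e_i(a+b)>0$$

almost everywhere, a contradiction. ∎

**2.5** Faces of rank 2 will be called *lines*. Two distinct extreme points $a,b$ lie in exactly one line $L(a,b)$. Let $b_a:=I_{L(a,b)}-a$ be the point opposite to $a$ in this line. It belongs to $a^\perp$. The maps in the next lemma play the role of the compressions of Alfsen and Shultz [1].

**Lemma 2.5** *For each extreme point $a$ there are $e_a\in\mathcal E(a)$ and a linear projection $\pi_a$ onto $V_{a^\perp}$ such that*

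$$\pi_aa=0,\qquad \pi_ab=(1-e_a(b))\,b_a\quad\text{for all extreme }b\ne a. \tag{2.4}$$

*If a line $L$ does not contain $a$, then $\pi_a$ is injective on $V_L$.*

**Proof.** Let $a$ be smooth and take $\pi$ from Lemma 2.3. Then $\pi a=0$, and $b\le a+b_a$ gives $0\le\pi b\le b_a$. Since $b_a$ is extreme, $\pi b$ is a multiple of $b_a$, and $u\circ\pi=u-e$ gives the factor.

For arbitrary $a$, take smooth points $a_k\to a$ such that $e_{a_k}$ and $\pi_{a_k}$ converge. Any cluster point $c$ of the sequence $b_{a_k}$ is extreme and satisfies $b\le a+c\le I$. Hence $a+c$ is the unit of a line through $a$ and $b$, that is, $c=b_a$. So (2.4) passes to the limit. It implies that $\pi_a$ is a projection onto $V_{a^\perp}$.

Every vector of $V_L$ has the form $\lambda x+\mu y$ with $(x,y)$ a frame of $L$. If $a\notin L$, then $\pi_ax$ and $\pi_ay$ are nonzero multiples of $x_a$ and $y_a$. These two points differ, since otherwise $L(a,x_a)$ would contain $x$ and $y$ and so equal $L$. This proves injectivity. ∎

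**2.6** We can now show that a line either is round or splits off. Segments count as ellipsoids. The last step of the proof is the finite difference argument familiar from the Kac–Bernstein characterization of the normal distribution.

**Lemma 2.6** *If a line $L$ is not an ellipsoid, then every extreme point $b\notin L$ satisfies $b\le I-I_L$.*

**Proof.** Let $(x,y)$ be a frame of $L$. As $b\notin L$, we have $b_x\neq y$. The line $L(y,b_x)\subseteq x^\perp$ has unit $y+c$ for some extreme point $c$. The points $x,y,c$ lie in a common frame, so $c\le I-I_L$. Their sum generates a face of rank 3 containing $L$, $b_x$, and therefore $b$. Suppose that $b\neq c$. Replacing $K$ by this face, we have

$$r=3,\qquad L=c^\perp,\qquad d:=\dim L\ge2,\qquad b\notin L\cup\{c\}.$$

We show that $L$ must be an ellipsoid.

*Step 1: the cones over all lines are linearly isomorphic.* Every line has the form $p^\perp$. Call extreme points $p,p'$ *linked* if $p\notin p'^\perp$. This relation is symmetric. For linked points, Lemma 2.5 gives injections between $V_{p'^\perp}$ and $V_{p^\perp}$ in both directions. Thus $\pi_p$ restricts to a linear isomorphism between these spaces. By (2.4), it maps the cone over $p'^\perp$ into the cone over $p^\perp$, and boundary into boundary. Hence it maps the first cone onto the second.

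Every extreme point outside $L$, including $b$, is linked to $c$. Every extreme point of $L$ is linked to $b$, with at most one exception, because the distinct lines $L$ and $b^\perp$ share at most one point. An exceptional point is linked to all extreme points of $L$ but its opposite, and there are infinitely many of them. So the relation connects all extreme points. In particular, every line has dimension $d$.

*Step 2: coordinates.* Fix a smooth point $a$, with $e,\pi,U,\mathcal T$ as in Lemma 2.3. Put $M:=a^\perp$ and $T:=\ker e\cap\ker\pi$. For an extreme point $m$ of $M$, let $m':=I-a-m$ be its opposite in $M$, and put

$$L_m:=L(a,m)=m'^\perp,\qquad T_m:=T\cap V_{L_m}.$$

Then $V_{L_m}=\mathbb Ra\oplus T_m\oplus\mathbb Rm$, so $\dim T_m=d-1$.

We claim that $T=\bigcup_mT_m$. By (2.2), any $v\in T$ is a limit of vectors $v_k\in V_{L_{m_k}}$, and we may assume that $m_k\to m$. The eigenvalues of the $v_k$ are bounded by some $R$, so $\pm v_k\le R(a+m_k)$. Thus $\pm v\le R(a+m)$, which gives $v\in V_{L_m}$.

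Let $P_m$ be the restriction of $\pi_{m'}$ to $T$. The functional $e\circ\pi_{m'}$ lies in $\mathcal E(a)$, so it equals $e$. The functional $u\circ\pi\circ\pi_{m'}$ is nonnegative on $C$ and vanishes at $a$. It is therefore nonnegative on $\mathcal T$, and so vanishes on the subspace $T\subseteq\mathcal T$. Since $\pi\pi_{m'}V\subseteq\mathbb Rm$, these two facts show that $P_m$ projects $T$ onto $T_m$.

We have $P_mT_{m'}=\{0\}$, because $\pi_{m'}V_{L_{m'}}=\mathbb Ra$. For every other extreme point $k\ne m'$ of $M$, Lemma 2.5 shows that $P_m:T_k\to T_m$ is an isomorphism. In particular, distinct spaces $T_k$ meet only at 0.

*Step 3: a functional equation.* By smoothness, the functionals which are nonnegative on $C+U$ are the nonnegative multiples of $e$. Hence $C+U$ contains the open half-space $\{e>0\}$. For $v\in T_k$ there is therefore $z\in U$ with $a+v+z\in C$. Applying $\pi_{k'}$, we may take $z\in\mathbb Rk$. Thus

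$$q(v):=\min\{\beta\mid a+v+\beta k\in C\},\qquad v\in T_k,$$

defines a finite nonnegative function on $T$. It is convex on each $T_k$, and $q(0)=0$. Since $L_k$ is strictly convex, a point $a+v+\beta k$ of $C$ lies on an extreme ray exactly when $\beta=q(v)$.

By (2.4), the vector

$$\pi_{m'}\big(a+v+q(v)k\big)=a+P_mv+(1-e_{m'}(k))\,q(v)\,m$$

lies on an extreme ray. So $q(P_mv)=(1-e_{m'}(k))q(v)$ for $v\in T_k$, and likewise with $m$ and $m'$ interchanged. Suppose that $M$ has a unique supporting hyperplane at $m$ within its affine hull. Then $e_m+e_{m'}=u$ on $M$, and adding the two identities gives

$$q=q\circ P_m+q\circ P_{m'}\quad\text{on }T. \tag{2.5}$$

As $d\ge2$, there are two such points $m,k$ with $k\notin\{m,m'\}$. Write $\Delta_vq(z):=q(z+v)-q(z)$. Identity (2.5) for $k$ shows that $\Delta_v\Delta_wq=0$ for all $v\in T_k$ and $w\in T_{k'}$. Identity (2.5) for $m$ then gives

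$$\Delta_{P_mv}\Delta_{P_mw}\,q(z)=-\Delta_{P_{m'}v}\Delta_{P_{m'}w}\,q(0),\qquad z\in T_m.$$

Here $P_mv$ and $P_mw$ range over all of $T_m$. So the continuous function $q|_{T_m}$ has constant second differences, and is a polynomial of degree at most two. It is nonnegative and vanishes at 0, hence it is a quadratic form. The form is definite because $C$ contains no straight line. The cone over $L_m$ is therefore the Lorentz cone

$$\{\alpha a+v+\beta m\mid v\in T_m,\ \alpha,\beta\ge0,\ \alpha\beta\ge q(v)\}.$$

By Step 1, $L$ is a bounded section of a Lorentz cone, that is, an ellipsoid. This contradiction proves that $b=c$. ∎

**2.7 Proof of Theorem 2.1.** We use induction on $r$. The cases $r\le2$ are clear.

Suppose that some line $L$, with frame $(x,y)$, is not an ellipsoid. Let $F$ be the face with unit $I-I_L$. By Lemma 2.6, $K=\operatorname{conv}(L\cup F)$. The map $\pi_y\pi_x$ vanishes on $V_L$ and is the identity on $V_F$. Hence $K$ is the join of $L$ and $F$, and the induction hypothesis applies to $F$.

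Suppose now that all lines are ellipsoids. We construct the product as in [1]. Let $a\ne b$ be extreme. When $L(a,b)$ is viewed as a Euclidean unit ball, both $e_a(b)$ and $e_b(a)$ equal $(1+\langle a,b\rangle)/2$. Define linear maps

$$M_ax:=\tfrac12\big(x+e_a(x)a-\pi_ax\big).$$

Then $M_aa=a$ and, by (2.4),

$$M_ab=\tfrac12\big(a+b-(1-e_a(b))I_{L(a,b)}\big)=M_ba.$$

For $x=\sum\alpha_ja_j$ with extreme $a_j$, set $x\bullet y:=\sum\alpha_jM_{a_j}y$. For extreme $y$ this equals $M_yx$. As the extreme points span $V$, the product is well defined, bilinear and commutative.

In a frame, $a_i\bullet a_j=\delta_{ij}a_i$. Hence the powers of $x=\sum\lambda_ia_i$ are $\sum\lambda_i^ka_i$. The algebra is therefore power-associative and its set of squares is $C$. It is also formally real, that is, a sum of squares vanishes only if all the squared elements do. By a theorem of Jordan, von Neumann and Wigner [13], a finite-dimensional, commutative, power-associative, formally real algebra is a Jordan algebra, and it is Euclidean [7]. Its primitive idempotents are the extreme points of $K$, so its trace is $u$. Thus $K$ is its state space. ∎

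## 3. The zones of local functions

**3.1** For orthogonal $x,y$ put

$$h_{x,y}(t):=g(tx+(1-t)y)-tg(x)-(1-t)g(y).$$

A direct calculation shows that $-(1-t)^{-2}D_g(x,tx+(1-t)y)$ is the right derivative of $h_{x,y}(t)/(1-t)$. Since $h_{x,y}(0)=0$, locality means that $h_{x,y}$ depends only on $x$. Uniform locality means that it depends on neither point. A normalized, uniformly local function therefore satisfies the hypothesis of the following result.

**Proposition 3.1** *Let $g$ be continuous and strictly convex on $K$ and vanish at its extreme points. Suppose that there is a function $h$ on $[0,1]$ with*

$$g(ta+(1-t)b)=h(t)+(1-t)g(b) \tag{3.1}$$

*whenever $a$ is extreme and $b$ is orthogonal to $a$. Then $K$ is framed.*

The proof occupies 3.2–3.4. The function $h$ is continuous and strictly convex, and $h(0)=h(1)=0$. Taking two orthogonal extreme points shows that $h(t)=h(1-t)$. Put $\gamma:=-h'_+(0)\in(0,+\infty]$. Every face of $K$ satisfies the hypothesis with the same $h$.

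**3.2** Let $\mathcal A$ be the compact set of affine functions mapping $K$ onto $[0,1]$, and let

$$\tau(y):=\min_{e\in\mathcal A}e(y).$$

The function $\tau$ is continuous, maps $K$ into $[0,1/2]$, and is positive exactly on $S$. Given $y\in S$, choose $e\in\mathcal A$ with $e(y)=t:=\tau(y)$ and an extreme point $a$ with $e(a)=1$. All members of $\mathcal A$ are nonnegative at $b:=(y-ta)/(1-t)$, so $b\in K$. Thus

$$y=ta+(1-t)b,\qquad t=\tau(y),\quad e(a)=1,\quad e(b)=0. \tag{3.2}$$

This is the classical decomposition along an affine diameter; compare [10, Theorems 1 and 2].

A *chain* is a tuple $(a_1,\dots,a_k)$ of extreme points with the following property. For each $i<k$, some face containing $a_i,\dots,a_k$ carries an affine function with values in $[0,1]$ which is 1 at $a_i$ and 0 at $a_{i+1},\dots,a_k$.

Chains are affinely independent, and their subtuples are chains. A chain contained in a proper face can be lengthened: choose $e\in\mathcal A$ vanishing on that face and put in front an extreme point where $e=1$. Applying (3.2) successively in smaller faces shows that every point of $K$ is a convex combination of a chain with positive weights.

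By (3.1), on the simplex spanned by a chain we have $g(\sum\lambda_ia_i)=g_k(\lambda)$, where

$$g_k(\lambda):=\sum_{i<k}s_i\,h(\lambda_i/s_i),\qquad s_i:=\lambda_i+\dots+\lambda_k, \tag{3.3}$$

and terms with $s_i=0$ are omitted. The minima $m_k$ of these functions satisfy $m_1=0$ and

$$m_k=\min_{0\le t\le1}\,\big[h(t)+(1-t)m_{k-1}\big].$$

By induction $m_k>-\gamma$, since $h(t)>-\gamma t$ for $t>0$. The expression in brackets therefore has negative slope at $t=0$. It follows that $m_k<m_{k-1}$ and that the minimizer of $g_k$ has positive coordinates.

Let $r\ge2$ be the greatest length of a chain, and call the chains of this length *full*. Then $\min_Kg=m_r$. If $y_0$ is the unique minimizer of $g$ and $w$ that of $g_r$, then

$$y_0=\sum_iw_ia_i\quad\text{for every full chain.} \tag{3.4}$$

A point with $g<m_{r-1}$ can lie only in simplices of full chains. Some point of $S$ has this property, so a full simplex meets $S$. Since all $w_i>0$, we obtain $y_0\in S$.

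If $r=2$, then every proper face is a point, and every chain of length 2 has midpoint $y_0$. In this case $K$ is balanced, hence framed.

**3.3** We next treat the case of infinite slope.

**Lemma 3.3** *If $\gamma=+\infty$, then $K$ is framed.*

**Proof.** Let $\Delta$ be the simplex of a full chain. At a relative interior point of a facet of $\Delta$, one term of (3.3) has inward slope $-\infty$ and the other terms are locally Lipschitz. Since $g$ is locally Lipschitz on $S$, all facets of $\Delta$ lie in $\operatorname{bd}K$. As $y_0\in S$, it follows that $K\cap\operatorname{aff}\Delta=\Delta$.

For $x\in K$ and small $\delta>0$, the point $y_0+\delta(x-y_0)$ lies in a full simplex. That simplex contains $y_0$, so it also contains $x$. Hence the full simplices cover $K$.

Delete $a_i$ from a full chain. The remaining chain lies in a proper face, so it can be lengthened by an extreme point $a$ in front. By (3.4) for the new chain, $a\in K\cap\operatorname{aff}\Delta=\Delta$, and so $a=a_i$. Comparing the two representations (3.4) gives $w_i=w_1$. Thus $y_0$ is the barycenter of every full simplex, and statement (b) of Theorem 1.3 holds. ∎

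**3.4** The following lemma completes the proof of Proposition 3.1.

**Lemma 3.4** *If $\gamma<+\infty$, then $r=2$.*

**Proof.** Suppose not, and replace $K$ by a face of least dimension which contains a chain of length 3. Then $r=3$ and $w=(w_1,w_2,w_2)$. Put

$$m:=h(1/2)<0,\qquad f(t):=h(t)+(1-t)m.$$

The function $f$ is minimal at $w_1$. Call a triple of points a *triangle* if it is a limit of full chains. On the convex hull of a triangle, $g$ is given by $g_3$, and (3.4) holds. Both statements are unchanged when the last two vertices are interchanged.

*Step 1: $g<h\circ\tau$ on $S$.* By (3.1) and (3.2), $g\le h\circ\tau$ on $S$. The inequality is strict at $y$ exactly when the point $b$ in (3.2) is not extreme. In that case (3.2) continues to a full chain, in which $y$ has first weight $\tau(y)$.

The set where the inequality is strict is open and contains $y_0$. Suppose that it has a boundary point $z\in S$. Then $z$ has first weight $t:=\tau(z)$ in some triangle $(a,b,b')$, and $g(z)=h(t)$. So one of the other two weights vanishes, say $z=ta+(1-t)b$. By (3.3), $g^\circ(z,b'-b)=-\gamma$, and convexity gives $g^\circ(z,b-b')\ge\gamma$. On the other hand, for small $s>0$,

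$$g\big(z+s(b-b')\big)\le h\big(\tau(z+s(b-b'))\big)\le h(t-s),$$

because $h$ decreases on $[0,1/2]$. Thus $g^\circ(z,b-b')\le-h'_-(t)<\gamma$, a contradiction. Since $S$ is connected, Step 1 follows.

*Step 2: a lower bound.* Fix a full chain $(a,b,b')$. Its simplex contains $y_0\in S$, so there is $e\in\mathcal A$ with $e(a)=1$ and $e(b)=e(b')=0$. We claim that

$$g(x)\ge f(e(x))\quad\text{for all }x\in K\text{ with }e(x)\ge w_1. \tag{3.5}$$

By continuity we may assume that $x\in S$. For small $\delta>0$, the point $\bar x:=y_0-\delta(x-y_0)$ lies in $S$. Apply (3.2) to $\bar x$, with functional $\bar e$, and continue to a full chain by Step 1. We have $\bar e(\bar x)\le e(\bar x)$ and $\bar e(y_0)=w_1=e(y_0)$. Therefore

$$1>t:=\bar e(x)\ge e(x)\ge w_1.$$

The plane of the new chain contains $y_0$ and $\bar x$, hence also $x$. In this plane the straight line $\{\bar e=t\}$ meets the simplex in a segment, on which $g$ attains its minimum $f(t)$ at the midpoint. By convexity, $g(x)\ge f(t)\ge f(e(x))$. This proves (3.5). By (3.1), equality holds in (3.5) on the segment $[y_0,a]$.

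*Step 3: the contradiction.* Apply Step 1 to points of $S$ tending to $a$. In the limit, $a$ has first weight $\tau(a)=0$ in some triangle. Since $a$ is extreme, we may write this triangle as $(p,a,p')$. At the point $a+\alpha(p-a)+\beta(p'-a)$, the value of $g$ is

$$G(\alpha,\beta):=h(\alpha)+(1-\alpha)\,h\Big(\frac{\beta}{1-\alpha}\Big).$$

Put $\kappa:=1-e(p)$ and $\kappa':=1-e(p')$. For small $\alpha,\beta\ge0$, Step 2 gives

$$G(\alpha,\beta)\ge f(1-\kappa\alpha-\kappa'\beta),\quad\text{with equality if }(\alpha,\beta)=(w_1s,w_2s). \tag{3.6}$$

To first order at the origin, this reads $-\gamma(\alpha+\beta)\ge-(\gamma-m)(\kappa\alpha+\kappa'\beta)$, with equality on a ray interior to the quadrant. Hence $\kappa=\kappa'=\gamma/(\gamma-m)<1$. Evaluating $e$ at $y_0=w_1p+w_2a+w_2p'$, we find

$$w_1=w_2+(1-\kappa)(w_1+w_2)>w_2.$$

Since $\kappa=\kappa'$, (3.6) shows that, for small $s$, the point $(\alpha,\beta)=(w_1s,w_2s)$ minimizes $G$ among the points with the same sum $\alpha+\beta$. Choose such an $s$ so that $\sigma:=\beta/(1-\alpha)<\alpha$ and $h$ is differentiable at $\alpha$ and at $\sigma$. Then

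$$0=\frac{\partial G}{\partial\beta}-\frac{\partial G}{\partial\alpha}=\big[h'(\sigma)-h'(\alpha)\big]+\big[h(\sigma)-\sigma h'(\sigma)\big].$$

Both brackets are negative by strict convexity, a contradiction. ∎

**3.5 Proof of Theorem 1.3.** Proposition 3.1 gives (a)⇒(b), and Theorem 2.1 gives (b)⇔(c).

Assume (b) and (c), and put $g(x):=\sum_i\lambda_i\ln\lambda_i$, where the $\lambda_i$ are the eigenvalues of $x$. This function is normalized. Let $\varphi$ be continuous and convex on $[0,1]$. If $e_1,\dots,e_r\in\mathcal E$ have sum $u$, then the matrix $(e_j(a_i))$ is doubly stochastic for every frame. Jensen's inequality and Lemma 2.4(i) give

$$\sum_i\varphi(\lambda_i)=\max\Big\{\sum_j\varphi(e_j(x))\ \Big|\ e_1,\dots,e_r\in\mathcal E,\ \sum_je_j=u\Big\}.$$

So $\sum_i\varphi(\lambda_i)$ is a continuous convex function of $x\in K$. This applies to $\varphi(t)=t\ln t-t^2/2$.

The function $\sum_i\lambda_i^2$ splits into one term for each summand of the join. On the span of a Jordan summand the term is $\operatorname{tr}x^2$. On the span of a balanced summand it is $(u(x)^2+\|v\|^2)/2$, where $v$ is the displacement of $x$ from $u(x)$ times the center and the norm is strictly convex. Hence $\sum_i\lambda_i^2$ is continuous and strictly convex, and so is $g$.

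Let $x,y$ be orthogonal, with $F$ and $e$ as in Definition 1.2. Let $a$ and $b$ be extreme points of the faces generated by $x$ and $y$, respectively. On the balanced body $L(a,b)\subseteq F$, the function $e$ is maximal at $a$ and minimal at $b$. So $a+b$ is the unit of this line.

Now decompose $x$ and $y$ in frames of the faces they generate. Any two of the points occurring in these frames add up to the unit of a line. If $a_1$ is one of them, all the others lie in $a_1^\perp$, and by induction they all belong to one frame of $K$. Consequently $h_{x,y}(t)=t\ln t+(1-t)\ln(1-t)$, and (a) holds.

Finally, let $K$ not be strictly convex, so that its rank is at least 3, and let $g$ be any function as in (a). Every ordering of a frame is a chain. Hence $g_3$ is symmetric, that is,

$$h(s)+(1-s)h\Big(\frac t{1-s}\Big)=h(t)+(1-t)h\Big(\frac s{1-t}\Big),\qquad s,t>0,\ s+t<1.$$

By the Faddeev–Tverberg theorem [15], every continuous solution with $h(t)=h(1-t)$ is a constant multiple of $t\ln t+(1-t)\ln(1-t)$. The constant is positive by strict convexity, and (3.3) gives the stated form of $g$. ∎

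**3.6** Neither of the two conditions in (a) is redundant. On a square inscribed in the unit circle, $\|x\|^2-1$ is normalized, but (c) fails. On a Reuleaux triangle of width 1, orthogonal points are at distance 1. For $g=\|\cdot\|^2$ we therefore have $D_g(x,tx+(1-t)y)=(1-t)^2$, so $g$ is uniformly local, and again (c) fails. The second example also shows that transitivity cannot be omitted from Theorem 1.4.

The redundancy of axiom (v) was left open in [5]. Pauwels [14] showed that a continuous Legendre function on a convex body satisfies it exactly when the body is a polytope. Within our class, this axiom and the joint convexity assumed in [5, Section 4] have the following effects.

**Corollary 3.6** *Suppose that $K$ is not strictly convex and that $g$ is normalized, uniformly local and satisfies (i)–(iii).*

(1) *If (v) holds, then $K$ is a simplex and $g$ is a positive multiple of the negative Shannon entropy.*

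(2) *If $D_g$ is jointly convex on $S\times S$, then $K$ is a Jordan state space.*

**Proof.** (1) Suppose that some line has dimension at least 2. Choose in it extreme points $a_k\to a$ with $a_k\ne a$. Within this line, the smaller eigenvalue of $(1-s)a_k+sa$ is concave in $s$, vanishes at $s=0$ and is positive at $s=1/2$. The formula for $g$ thus gives $D_g(a,a_k)=+\infty$. Since $D_g$ is lower semicontinuous on $K\times K$ [5, Lemma 2.4], there are $y^k\in S$ with $y^k\to a$ and $D_g(a,y^k)\ge1$. This contradicts (v). So all lines are segments. As in 3.5, all extreme points then belong to one frame, and $K$ is a simplex.

(2) With $z=(x+y)/2$, the function

$$J(x,y):=g(x)+g(y)-2g(z)=D_g(x,z)+D_g(y,z)$$

is convex on $S\times S$. The middle expression is therefore convex on $K\times K$ by continuity. View a balanced summand as the unit ball of a norm. On it $g(v)=g(0)+c\|v\|^2+o(\|v\|^2)$ with $c>0$. Letting $\varepsilon\to0$ in $\varepsilon^{-2}J(\varepsilon v,\varepsilon w)$ shows that

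$$\|v\|^2+\|w\|^2-\tfrac12\|v+w\|^2$$

is convex on the whole space of pairs. It vanishes on the diagonal, so it is invariant under translations along the diagonal. Hence it equals $\frac12\|v-w\|^2$. This is the parallelogram law, so the summand is an ellipsoid. A join of Jordan state spaces is the state space of the direct sum of the algebras. ∎

## 4. An application

We now derive Harremoës's conjecture from the classification.

**Proof of Theorem 1.4.** Let $\Gamma$ be the compact group of affine bijections of $K$, with its Haar probability measure, and put

$$\bar g(x):=\int_\Gamma g(Ax)\,dA.$$

This function is continuous and strictly convex. By transitivity it is constant on the extreme points, and we subtract that constant.

Since $g$ is local, $h_{x,y}=:h_x$ depends only on $x$. Members of $\Gamma$ preserve orthogonality. Hence, if $a$ is extreme and $b$ is orthogonal to $a$, then

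$$\bar g(ta+(1-t)b)-(1-t)\bar g(b)=\int_\Gamma h_{Aa}(t)\,dA.$$

By transitivity and the invariance of Haar measure, the right side does not depend on $a$. So $\bar g$ satisfies (3.1). By Proposition 3.1 and Theorem 2.1, $K$ is a join of Jordan state spaces and balanced bodies.

Let $B$ be a balanced summand of dimension at least 2. A line joining an extreme point of $B$ to an extreme point outside $B$ is a segment. Thus $B$ is the only line of dimension at least 2 through each of its extreme points. Consequently, every $A\in\Gamma$ which sends one extreme point of $B$ to another maps $B$ onto itself.

The stabilizer of $B$ is therefore transitive on the relative boundary of $B$. Being compact, it preserves a Euclidean norm about the center of $B$. Hence $B$ is an ellipsoid. All summands of $K$ are thus Jordan state spaces, and so is $K$. ∎
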